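# Learning DFA from Simple Examples by Plurality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parekh and Honavar (*Machine Learning*, 44, pp. 9–35, 2001) proved that DFA are efficiently learnable under the PACS model, in which examples come from the universal distribution conditioned on the target. Their proof rests on characteristic sets and the correctness of the RPNI algorithm. We give a short proof that needs neither. The learner reads each example as the encoding of a DFA and returns the most frequent one that is consistent with the sample. It succeeds because the first counterexample to a wrong DFA is, up to a constant factor, at least as probable as the encoding of that DFA. The proof also strengthens the theorem: $O(\ln(2/\delta))$ examples identify the target exactly with probability $1-\delta$, whatever its size and even when that size is unknown.

**Keywords:** DFA inference, exact identification, universal distribution, PAC learning, collusion

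## 1. Introduction

Inferring a deterministic finite automaton (DFA) from arbitrary labeled examples is difficult. Gold (1978) proved that finding a smallest consistent DFA is NP-hard, and Kearns and Valiant (1989) ruled out efficient PAC learning under cryptographic assumptions. Pitt (1989) asked whether the difficulty persists under simple distributions. Li and Vitányi (1991) studied learning under the universal distribution (the *simple PAC* model). Denis, D'Halluin, and Gilleron (1996) conditioned that distribution on the target (the *PACS* model).

Parekh and Honavar (2001) showed that under the PACS model DFA are probably exactly learnable given a bound on the number of states (their Theorem 2), and PAC learnable without one (their Theorem 3). They construct a characteristic set, show that it is likely to be drawn, and invoke the identification theorem for the RPNI state merging algorithm (Oncina & García, 1992). A doubling argument then removes the bound. Castro and Guijarro (2000) obtain PACS learners by simulating query learners, which for DFA calls for an algorithm such as $L^*$ (Angluin, 1987). Denis (2001) showed that simple positive examples suffice.

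The work closest to ours is Section 7 of Parekh and Honavar (2001), on *collusion*. There they observe that the encoding of the target is itself a probable example, and they suggest returning the lexicographically first consistent DFA encoded in the sample. The idea of decoding examples is taken from that section. Their sketch does not prove that the selected DFA is equivalent to the target. This step needs an argument, because a wrong DFA can be consistent with the sample, and the usual holdout test certifies only a small error.

Our contribution is to select by *frequency* and to compare the probability of each wrong encoding with that of its first counterexample. A wrong DFA is then unlikely to be drawn many times without being refuted. This one argument gives both theorems as stated, with no characteristic set, state merging, query simulation, or doubling.

Section 2 fixes the definitions and Section 3 gives the algorithm. Section 4 proves the main theorem, and Section 5 carries it over to the simple PAC model. Section 6, on which nothing else depends, treats collusion. Section 7 concludes.

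## 2. Preliminaries

Let $\Sigma=\{0,\ldots,|\Sigma|-1\}$ be the alphabet and $\lambda$ the null string. The *standard order* sorts strings by length and then lexicographically.

### 2.1. Finite automata

The target $A$ is a minimum state DFA with language $L(A)$ and encoding $r$. We use any usual binary encoding that records $|\Sigma|$ and can be recognized and decoded in polynomial time. A DFA with $N$ states has an encoding of length between $N$ and a known increasing bound $\ell(N)=O(|\Sigma|N\lg(N+1))$.

The *name* of a DFA is its encoding $e$, regarded as a string over $\Sigma$. If $\Sigma=\{0\}$, the name is instead $0^j$, where $j$ has binary expansion $1e$. We write $M_x$ for the DFA named $x$, and $\rho$ for the name of $A$. A name $x$ is *wrong* if $L(M_x)\ne L(A)$. In that case $d(x)$ is the first string in standard order on which $M_x$ and $A$ disagree.

### 2.2. PAC learning of DFA

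The learner receives strings drawn independently from a distribution $\mathcal D$ and labeled by $A$. A *PAC* learner must return, with probability at least $1-\delta$, a DFA that disagrees with $A$ on a set of $\mathcal D$-probability at most $\epsilon$. A *probably exact* learner must return, with probability at least $1-\delta$, a DFA equivalent to $A$. It is therefore also a PAC learner for every $\epsilon$.

As in Parekh and Honavar (2001), the running time must be polynomial in the number of states, $|\Sigma|$, $1/\delta$, the length $m$ of the longest example seen, and (for PAC learning) $1/\epsilon$.

### 2.3. Kolmogorov complexity and the universal distribution

Fix an optimal universal prefix machine $U$. Let $K(\alpha\mid r)$ be the length of a shortest program on which $U$, given $r$, outputs $\alpha$. Optimality means that any other prefix machine can be simulated at the cost of an additive constant in program length (Li & Vitányi, 1997).

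In the PACS model $\mathcal D$ is the universal distribution $\mathbf m_r$, which satisfies

$$b^{-1}\,2^{-K(\alpha\mid r)}\;\le\;\mathbf m_r(\alpha)\;\le\; b\,2^{-K(\alpha\mid r)} \tag{1}$$

for a constant $b\ge1$ independent of $\alpha$ and $r$. Its total mass lies between a positive constant and 1. We may either normalize it, which changes only $b$, or let a draw return nothing with the remaining probability. Our proofs hold under both conventions. In the simple PAC model $\mathcal D$ is the distribution $\mathbf m$, defined likewise from the unconditional complexity $K(\alpha)$.

## 3. The plurality algorithm

The learner is shown in figure 1. It runs at most $n$ automata on at most $n$ strings, so its time is polynomial in $n$, $m$, and $|\Sigma|$. If a minimum state DFA is wanted, the output can be minimized in polynomial time.

```
Algorithm Plurality

Input:  A sample size n
Output: A DFA

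begin
    Draw n labeled examples, keeping repetitions
    Take as candidates the drawn strings that are names
    Discard each candidate x for which M_x mislabels a drawn string
    return M_x for a remaining candidate x drawn most often
           (any DFA if no candidate remains)
end
```

*Figure 1.* The plurality algorithm.

## 4. Learning DFA under the PACS model

For $0<c\le 1$, call a distribution $\mathcal D$ *$c$-favorable* if

$$\mathcal D(\rho)\ge c\qquad\text{and}\qquad \mathcal D(d(x))\ge c\,\mathcal D(x)\ \text{ for every wrong name } x.$$

We show that $\mathbf m_r$ has this property and that the algorithm needs nothing more.

**Lemma 1.** *There is a constant $c>0$, independent of $A$ and $\Sigma$, such that $\mathbf m_r$ is $c$-favorable.*

**Proof:** The name $\rho$ is computable from $r$. Next, consider the machine that, given $r$, runs $U$ on its program to obtain $x$ and then searches in standard order for a string on which $M_x$ and $A$ disagree. It halts only when $U$ does, so it is a prefix machine. On a program for a wrong name $x$ it outputs $d(x)$. Hence, for a constant $\eta\ge0$,

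$$K(\rho\mid r)\le\eta\qquad\text{and}\qquad K(d(x)\mid r)\le K(x\mid r)+\eta .$$

By (1), we may take $c=b^{-2}2^{-\eta}$. □

**Lemma 2.** *If $\mathcal D$ is $c$-favorable and $n\ge 16c^{-2}\ln(48/(c^2\delta))$, then Plurality returns a DFA equivalent to $A$ with probability at least $1-\delta$.*

**Proof:** Let $k=\lceil cn/2\rceil$. By the Chernoff bound, a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. So, except with probability at most $e^{-cn/8}$, the name $\rho$ is drawn at least $k$ times. It is never discarded. The algorithm can then fail only if some wrong name $x$ is drawn at least $k$ times while $d(x)$ is not drawn. In particular, $d(x)\ne x$.

Imagine that the draws continue forever. For such an $x$ there is an $i\le n$ such that draw $i$ is $x$, and the next $k-1$ draws that fall in $\{x,d(x)\}$ are all $x$. For fixed $i$ and $x$ with $\mathcal D(x)>0$, this has probability

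$$\mathcal D(x)\left(\frac{\mathcal D(x)}{\mathcal D(x)+\mathcal D(d(x))}\right)^{k-1}\le\;\mathcal D(x)\,(1+c)^{1-k}.$$

Summing over $i$ and $x$, we obtain

$$\Pr(\text{failure})\;\le\; e^{-cn/8}+n(1+c)^{1-k}\;\le\;3n\,e^{-c^2n/8}\;\le\;48c^{-2}e^{-c^2n/16}\;\le\;\delta .$$

The second inequality uses $e^{c/2}\le 1+c\le2$, and the third uses $c^2n/16\le e^{c^2n/16}$. □

**Theorem 1.** *The class of all DFA is probably exactly learnable, and hence PAC learnable, under the PACS model. The learner needs no bound on the number of states, draws $O(\ln(2/\delta))$ examples, and runs in time polynomial in $m$, $|\Sigma|$, and $\ln(2/\delta)$.*

**Proof:** Apply Lemma 2 with the constant $c$ of Lemma 1. □

This contains Theorems 2 and 3 of Parekh and Honavar (2001). When a bound $N$ is supplied, their algorithm has one further property: it skips long examples, so its running time does not involve $m$. We can do the same.

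**Corollary 1.** *Given $N$, DFA with at most $N$ states are probably exactly learnable under the PACS model in time polynomial in $N$, $|\Sigma|$, and $\ln(2/\delta)$ alone.*

**Proof:** Inequivalent DFA with $N_1$ and $N_2$ states disagree on a string shorter than $N_1N_2$, since a shortest such string visits no pair of states twice.

Let $|\Sigma|\ge2$. Admit only candidates of length at most $\ell(N)$, and test them only on examples shorter than $N\ell(N)$. The name $\rho$ is still admitted, and a wrong candidate $x$ is still discarded whenever $d(x)$ is drawn. The proof of Lemma 2 therefore applies unchanged.

Let $\Sigma=\{0\}$. Names are now long, but exhaustive search suffices. Since $K(0^j\mid r)\le 2\lg(j+1)+O(1)$, each of the $N^2$ strings shorter than $N^2$ has probability $\Omega(N^{-4})$. By the union bound, $O(N^4\ln(2N/\delta))$ draws include them all with probability at least $1-\delta$. The target has the form $q_0\to\cdots\to q_{p-1}\to q_s$ with $0\le s<p\le N$, where $q_j$ accepts exactly when $0^j$ is positive. Try every pair $(p,s)$ and return a DFA that labels all $N^2$ strings correctly. By the first paragraph, it is equivalent to $A$. □

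## 5. Learning logarithmic Kolmogorov complexity DFA under the simple PAC model

A smaller value of $c$ gives Theorem 1 of Parekh and Honavar (2001).

**Theorem 2.** *Fix $\kappa>0$. Given $N$, DFA with at most $N$ states and $K(r)\le\kappa\lg N$ are probably exactly learnable under $\mathbf m$ in time polynomial in $N$, $|\Sigma|$, and $\ln(2/\delta)$.*

**Proof:** In the proof of Lemma 1, let the machines obtain $r$ by first reading a shortest program for it. This gives $K(\rho)\le K(r)+O(1)$ and $K(d(x))\le K(r)+K(x)+O(1)$. Thus $\mathbf m$ is $c$-favorable with $c=\Omega(N^{-\kappa})$, and the sample size of Lemma 2 is polynomial. Now proceed as in Corollary 1, noting that the bound on the complexity of $0^j$ also holds unconditionally. □

## 6. Collusion and PACS learning

Plurality is collusive, since it reads examples as encodings. The PACS model permits this, and the theorems of Parekh and Honavar place no restriction on it. They do, however, count it as a merit of their algorithm that it decodes nothing. It also builds its hypothesis only from strings of length at most $2N-1$. Plurality has neither feature.

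For readers who want these features, we show how to obtain them without RPNI. We claim no new idea in this section. The procedure is a greedy form of the construction of Gold (1978). The analysis, which replays an ideal run, follows Goldman and Mathias (1996) and Castro and Guijarro (2000). The sampling step is that of Denis et al. (1996).

A labeled sample $S$ *separates* strings $u$ and $v$ if, for some $z$, it contains $uz$ and $vz$ with opposite labels. Begin with the list of states $Q=(\lambda)$. For each $u$ in the growing list and each $a\in\Sigma$, send the $a$-transition from $u$ to the first $v\in Q$ not separated from $ua$. If there is none, append $ua$ to $Q$ and send the transition there. The start state is $\lambda$, and the accepting states are the members of $Q$ labeled positive in $S$.

**Proposition 1.** *Given $N$, this procedure, applied to the examples of length at most $2N-1$, probably exactly learns DFA with at most $N$ states under the PACS model.*

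**Proof:** The members of $Q$ are pairwise separated, so they reach distinct states of $A$. Hence $|Q|\le N$, there are at most $|\Sigma|N^2$ separation tests, and the time is polynomial. Since $Q$ is closed under prefixes, its members are shorter than $N$.

Consider the ideal run, in which $S$ is all of $\Sigma^*$, correctly labeled. As $A$ is minimal, two strings are separated exactly when they reach different states of $A$. Mapping each $u\in Q$ to the state it reaches in $A$ therefore preserves the start state, transitions, and acceptance. So the ideal output is equivalent to $A$.

Let $W$ consist of the members of the ideal $Q$ together with, for each ideal test that finds $ua$ and $v$ separated, the strings $uaz$ and $vz$ for the first separating $z$. Inequivalent states of a DFA with at most $N$ states are distinguished by a string of length at most $N-2$ (Moore, 1956), so the strings of $W$ are shorter than $2N$. If $S\supseteq W$, every test has its ideal outcome: separations are witnessed in $W$, and a correctly labeled sample cannot create false ones. The labels of $Q$ are also present, so the output is the ideal one.

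Finally, $W$ is computable from $r$ and has at most $w=3|\Sigma|N^2$ members. Describing a member by its index gives it complexity at most $2\lg w+O(1)$ given $r$, and so probability $\Omega(w^{-2})$. By the union bound, $O(w^2\ln(w/\delta))$ draws contain $W$ with probability at least $1-\delta$. □

## 7. Discussion

The PACS learnability of DFA follows from two properties of the universal distribution: the name of the target has constant probability, and no wrong name is much more probable than its first counterexample. Theorem 1 uses nothing about DFA except that their encodings can be recognized and evaluated in polynomial time. It therefore holds equally for nondeterministic automata and context-free grammars, with the same dependence on $m$. This generality reflects the strength of the model. It does not yield a practical method, since $\mathbf m_r$ is not computable and $c$ depends on $U$.

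The order $\ln(1/\delta)$ of the sample size is optimal as $\delta\to0$. Under each of the target languages $\emptyset$ and $\{0\}$, the negative example $\lambda$ has probability at least some constant $\gamma\in(0,1)$. A learner that sees only this example errs with probability at least $1/2$ on one of the two targets. With $n$ examples this forces $\delta\ge\gamma^n/2$.
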